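# Safe Source Seeking in Linear Time on Planar Regions without Large Holes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study agents that seek a source on a planar grid, measure an unknown field only around themselves, and must stay where the field exceeds a safety threshold. Suppose that the holes of the safe region have diameter at most a known $O(b)$, with $b\ge1$. With exact measurements, we show that one agent safely reaches a local maximum of an arbitrary field in $O(bL+b^2)$ moves, where $L$ is the length of the shortest safe path to that maximum. The bound needs no concavity and involves neither the area nor the perimeter of the region. For single-peak fields and a fixed team size, the optimal worst-case time is $\Theta(L\min\{b,L\})$, even with randomization. For one source under margin and gap conditions, Gaussian noise costs a factor logarithmic in the travel, and the regret is bounded with high probability. Finally, a team of constant size catches a moving source in $O(L)$ steps while the safe region also moves. This last result assumes a single peak, no holes, a minimum slope, an initial path with a safety margin, and sufficiently small drift, source speed and measurement errors.

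**Keywords:** source seeking; safety constraint; competitive analysis; local search; moving source

## 1. Introduction

Source seeking is the task of steering mobile sensors to a maximum of an unknown field, such as a temperature or a concentration. Often some locations must never be entered, and the agents learn which ones only by approaching them. An agent with a map would need $L$ moves, where $L$ is the length of the shortest safe path to the source. The basic question is how much longer agents need without a map.

One family of methods follows an estimated gradient [1]. Its guarantees among unknown obstacles rest on shape conditions, such as a concave field and convex obstacles [2]. Without such conditions, hill climbing can take a time that is unbounded in terms of $L$, even when there is a single peak (Remark 1). Methods that follow obstacle boundaries allow general shapes, but their bounds contain the perimeters of the obstacles [3, 4].

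A second family uses confidence bounds to enlarge a certified safe region [5–7]. Ji, Zhu and Du [8] brought this approach to multi-agent source seeking, with local measurements and with safety determined by the field itself. They also expressed reachability through *measurable paths*. Their stated regret bound has a term that grows with the number $N$ of cells, and a term governed by the longest measurable path. Unimodal bandit algorithms [9] remove $N$ from the asymptotic regret coefficient, but they do not address safety or travel.

It is natural to ask whether the *shortest* measurable path alone can control the cost. Results on online navigation suggest otherwise. Even when the coordinates of the target are known, no constant competitive ratio is possible among unknown obstacles [10, 11], and general scenes require travel quadratic in $L$ [12]. Constant ratios are known for special regions, such as streets [13].

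We show that the field supplies the missing information, provided that the unsafe patches enclosed by the safe region are small. Let $b$ be a known bound on their size, as in Definition 1. The outer boundary may be an arbitrary maze.

(i) With exact measurements, one agent reaches a local maximum of any field in $O(bL+b^2)$ moves, where $L$ is the safe distance to the maximum reached (Theorem 1). Steady advection–diffusion fields without absorption have no enclosed unsafe patches. For a single emitter and a field without plateaus, the competitive ratio is therefore an absolute constant (Corollary 1).

(ii) For a single source under margin and gap conditions, the bound survives Gaussian noise (Theorem 2). If the best cells also form a connected group separated in value from the rest, the regret of [8] is bounded independently of $N$ and of the horizon (Corollary 2).

(iii) For single-peak fields without holes and with a minimum slope, a team of constant size catches a moving source in a moving safe region in $O(L)$ steps. Here $L$ refers to an initial path with a safety margin, and the drift, source speed and measurement errors must be small (Theorem 3).

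(iv) For $L\ge 2b$, every randomized policy with $I$ agents needs $\Omega(bL/I)$ steps on some single-peak field (Theorem 4). Thus the size of the holes determines the optimal competitive ratio.

To our knowledge, no bound below the $O(L^2)$ of exhaustive search was previously available for general single-peak fields on unknown regions, even without holes.

Several ingredients come from earlier work. Llewellyn, Tovey and Trick [14] showed that the best value on a separator tells which side contains a local optimum. Bubeck and Mikulincer [15] combine an approximate cut with a short gradient run, a device we use for moving sources. Both works assume a known domain that can be queried anywhere. Doubling and halving a search pattern is classical [16], and our parity argument follows Timár's treatment of boundary connectivity [17]. The difficulty here is that a safe agent cannot reach a whole separator. We prove that the reachable piece contains a *gate* through which every safe path to the source must pass. The cost of the search is then charged to the distances between successive gates.

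## 2. Problem Formulation and Preliminaries

### 2.1. Safe Source Seeking with Local Motion

The environment is a finite set $\mathcal E\subset\mathbb Z^2$ of $N$ cells, carrying an unknown field $\phi:\mathcal E\to\mathbb R_+$. For a known threshold $c>0$ and a margin $\gamma\ge0$, let

$$\mathcal S^\gamma=\{x\in\mathcal E:\phi(x)\ge c+\gamma\}.$$

The safe region is $\mathcal S^0$. This is the linear constraint of [8] with positive gains. If the agents have different thresholds, we use the largest. Cells outside $\mathcal E$ are known to be unsafe.

The range $\mathcal R(p)$ consists of $p$ and its four neighbors. There are $I$ agents, which start at a safe cell $p_0$, share their measurements, and may occupy the same cell. At each time-step, an agent at $p$ measures the field on $\mathcal R(p)\cap\mathcal E$ and then moves to a cell of $\mathcal R(p)$. Unlike in [8], travel through the certified region takes time.

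A *path* is a sequence of cells in which consecutive cells are neighbors, with repetitions allowed. Connectedness refers to such paths, and $d_S$ denotes shortest-path distance within a set $S$. For one agent, $d_{\mathcal S^0}$ is the length of the shortest measurable path of [8]. We write $\|\cdot\|$ for the maximum norm and measure diameters in that norm.

### 2.2. Holes and Peaks

Fix an integer $b\ge1$, a finite set $S\subset\mathbb Z^2$ and a function $\psi:S\to\mathbb R$.

**Definition 1 (Hole).** A *hole* of $S$ is a bounded component of $\mathbb Z^2\setminus S$, where for this purpose diagonal cells also count as adjacent. The set $S$ is *$b$-regular* if each hole has diameter at most $b-2$. In particular, $1$-regular means that there is no hole.

**Definition 2 (Peak).** A path is *short* if its diameter is at most $b$. A cell $y\in S$ is a *$b$-peak* if no short path in $S$ leads from $y$ to a cell with a larger value of $\psi$.

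Every $b$-peak is a local maximum. A larger $b$ lets the search pass over small spurious maxima. Regularity enters only through the following fact.

**Proposition 1.** *If $S$ is $b$-regular, then the edges of any closed path in $S$, counted modulo 2, form a sum of short cycles in $S$.*

**Proof.** Draw the grid graph induced by $S$ in the plane. Modulo 2, a closed path is a sum of cycles, and a cycle is the sum of the boundaries of the faces it encloses. Each such boundary splits into cycles. It thus suffices to show that every bounded face has diameter at most $b$.

A face is made of unit squares. If one of them has all four corners in $S$, it is the entire face. Otherwise each has a corner outside $S$, and two squares that communicate within the face share such a corner. All these corners then lie in one component $U$ of the complement, in the sense of Definition 1.

The segment joining two adjacent cells of $U$ meets no edge of the graph. Hence $U$ lies inside the face and is a hole. Every point of the face is within distance 1 of $U$, so the face has diameter at most $(b-2)+2$. □

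Physical fields often give $b=1$. The upwind discretization of steady advection–diffusion without absorption has the form

$$\phi(x)=q(x)+\sum_{y\in\mathcal R(x)\setminus\{x\}}w(x,y)\,\phi(y),\qquad x\in\mathcal E. \tag{1}$$

Here $q\ge0$ is the emission, the weights at each $x$ are positive and sum to one, and $\phi=0$ outside $\mathcal E$. The weights describe the medium and the wind, and need not be known.

**Proposition 2.** *Let $\mathcal E$ be a rectangle and let $\phi$ satisfy (1). Then $\mathcal S^0$ has no hole. Moreover, if $y$ is a $1$-peak of $\phi$ in $\mathcal S^0$, then $q(y)>0$ or $\phi$ is constant on $\mathcal R(y)$.*

**Proof.** A hole $U$ would lie in $\mathcal E$. Let $x$ be a rightmost minimizer of $\phi$ on $U$. Each neighbor of $x$ is in $U$ or is safe. So none is lower than $x$, and the right neighbor is strictly higher. This contradicts (1).

No neighbor of a $1$-peak $y$ is higher than $y$. If $q(y)=0$, then (1) forces all four neighbors to have the value $\phi(y)$. □

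**Remark 1.** Hill climbing admits no bound in terms of $L$. Let all of $\{0,\dots,n\}\times\{0,1,2\}$ be safe. Let $\phi$ increase along the hairpin $(0,0),\dots,(n,0),(n,1),(n,2),\dots,(0,2)$, with all other cells lower than $(0,0)$. The only local maximum is at distance 2 from $(0,0)$, yet an ascent takes $2n+2$ moves. Exploring the reachable parts of boxes of doubling radius finds a unique local maximum in $O(L^2)$ moves, and this is the bound we improve.

## 3. Searching with Frames and Gates

### 3.1. Construction of the Frame

For a center $z\in\mathbb Z^2$ and a scale $\ell\in\{b,2b,4b,\dots\}$, define the *frame*

$$\Gamma=\{x:\ \|x-z\|\le2\ell,\ \text{some coordinate of }x-z\text{ is a multiple of }\ell\}.$$

It consists of five horizontal and five vertical segments. It divides the plane into seventeen *rooms*: sixteen closed squares of side $\ell$, and the outer room $\{x:\|x-z\|\ge2\ell\}$. Different rooms overlap only in $\Gamma$.

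The *wall* $W$ is the set of cells within maximum-norm distance $b-1$ of $\Gamma$. Its size satisfies

$$|W|\le10(2b-1)(4\ell+2b-1)\le120\,b\ell. \tag{2}$$

A cell outside $W$ is at distance at least $b$ from $\Gamma$. It therefore belongs to exactly one room, and every short path through it stays in that room.

### 3.2. Finding a Gate

An agent walking along the wall can inspect one component $X$ of $S\cap W$. This may be a very small part of $W$. The next lemma shows that it is enough.

**Lemma 1.** *Let $S$ be $b$-regular, let $X$ be a component of $S\cap W$, and let $P$ be a short path in $S$ from $x\in X$ to $u\notin X$. Then $P$ has a cell outside $W$, and $P$ lies in the room $Q$ of that cell. Define the **gate** $J\subseteq X$ as the component of $S\cap W\cap Q$ containing $x$. Let $F$ be the set of edges joining $J$ to $(S\cap Q)\setminus W$.*

*Call a cell **ahead** or **behind** according to whether a path in $S$ from $X$ to it uses an odd or an even number of edges of $F$. This does not depend on the path, and:*

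*(i) $u$ is ahead;*

*(ii) if a cell outside $X$ is ahead, so is every cell outside $X$ joined to it by a short path in $S$;*

*(iii) every path in $S$ from $X$ to a cell that is ahead meets $J$.*

**Proof.** If $P$ lay in $W$, then $u$ would belong to $X$. So $P$ has a cell outside $W$, and it stays in the room of that cell.

Let $P'$ be any short path in $S$. If $P'$ avoids $Q\setminus W$, it uses no edge of $F$. Otherwise $P'\subseteq Q$. In that case an edge of $P'$ has exactly one end in $J$ if and only if it belongs to $F$, because a neighbor of $J$ in $S\cap W\cap Q$ is itself in $J$. Hence, when $P'$ meets $Q\setminus W$,

$$\#\{\text{steps of }P'\text{ in }F\}\equiv\mathbb 1(P'\text{ starts in }J)+\mathbb 1(P'\text{ ends in }J)\pmod 2. \tag{3}$$

In either case a short cycle uses an even number of edges of $F$. By Proposition 1, so does every closed path in $S$.

Paths within $X$ use no edge of $F$. Two paths from $X$ to the same cell can be closed up within $X$, so their parities agree.

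Applying (3) to $P$ gives (i). A short path with both ends outside $X$ has both ends outside $J$, so its parity is even, which gives (ii). A path of odd parity contains an edge of $F$ and hence a cell of $J$, which gives (iii). □

After finding a gate in the room $Q$, we update the frame by

$$(z,\ell)\leftarrow\begin{cases}(z,\,2\ell)&\text{if }Q\text{ is the outer room (expansion)},\\ (\text{center of }Q,\ \ell/2)&\text{otherwise (contraction)}.\end{cases} \tag{4}$$

An inner room has a cell outside $W$ only if $\ell\ge2b$. Thus the new center is a lattice point, and the new scale is again in $\{b,2b,\dots\}$.

Start from $z_1=p_0$, $\ell_1=b$ and $J_0=\{p_0\}$. Let $W_i$, $Q_i$ and $J_i$ be the wall, room and gate of the $i$-th update, and put

$$g_i=\min\{\|x-x'\|:x\in J_{i-1},\ x'\in J_i\}.$$

**Lemma 2.** *After any $n-1$ updates, $J_{i-1}\subseteq W_i$ for all $i\le n$, and*

$$\sum_{i=1}^n\ell_i\le b+6\sum_{i=1}^{n-1}g_i. \tag{5}$$

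**Proof.** Clearly $J_0\subseteq W_1$. For $i\ge2$, each cell of $J_{i-1}\subseteq W_{i-1}\cap Q_{i-1}$ is within distance $b-1$ of the boundary of $Q_{i-1}$. By (4), this boundary is $\{x:\|x-z_i\|=\ell_i\}$, which is part of the next frame. This proves the inclusion.

If $i=1$, or if update $i-1$ was a contraction, then $J_{i-1}$ lies within distance $\ell_i$ of $z_i$. Otherwise $\ell_i\ge2b$, and it lies within distance $\ell_i+b-1\le3\ell_i/2$. If update $i$ is an expansion, then $J_i$ is at distance at least $2\ell_i$ from $z_i$. Hence $g_i\ge\ell_i/2$ at every expansion.

Let $e$ and $h$ be the sums of $\ell_i$ over the expansions and the contractions, respectively. Then $\ell_n=b+e-h/2$, so

$$\sum_{i=1}^n\ell_i=e+h+\ell_n=3e+2b-\ell_n\le 3e+b.$$

Since $e\le2\sum_{i<n}g_i$, inequality (5) follows. □

## 4. Development of the GateSearch Framework

### 4.1. The GateSearch Algorithm

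We first consider one agent which, at a cell $p$, learns $S\cap\mathcal R(p)$ and the values of $\psi$ there. With exact measurements, $S=\mathcal S^0$ and $\psi=\phi$.

The agent keeps a record cell $u$ and a short path $P$ from its base cell $x$ to $u$. It also uses the set $\Omega$ of cells that are ahead of all earlier gates. This set prevents it from being drawn back toward a different peak.

> **Algorithm 1: GateSearch**
>
> Set $x=u=z=p_0$, $P=(p_0)$ and $\ell=b$. Let $\Omega$ be the component of $S$ containing $p_0$. Repeat the following phase.
>
> **Step 1 (Scanning).** Traverse by depth-first search the component $X$ of $S\cap W$ containing $x$, and return to $x$.
>
> **Step 2 (Record updating).** If all cells of $X\cap\Omega$ are lower than $u$, go to Step 3. Otherwise move to a highest cell $y$ of $X\cap\Omega$, traverse its component in $S\cap\{v:\|v-y\|\le b\}$, and return to $y$. If $y$ is a $b$-peak, stop. If not, set $x=y$, and replace $P$ and $u$ by a short path in $S$ from $y$ to a higher cell and by that cell.
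>
> **Step 3 (Gate finding).** Apply Lemma 1 to $X$ and $P$. Remove from $\Omega$ the cells that are behind.
>
> **Step 4 (Frame updating).** Update $(z,\ell)$ by (4).

The agent never needs a map of $\Omega$. It knows each edge set $F$, because it has visited the gate. It can therefore decide whether a visited cell is ahead by counting edges of $F$ along its own trajectory.

### 4.2. Performance Analysis

**Theorem 1.** *Let $S$ be finite and $b$-regular, let $p_0\in S$, and let $\psi:S\to\mathbb R$ be arbitrary. Algorithm 1 never leaves $S$, and it stops at a $b$-peak $t$ after at most*

$$378\,b\,\big(6\,d_S(p_0,t)+b\big)$$

*moves.*

**Proof.** Every move is to a cell already known to be in $S$. Put $A=\{v\in\Omega:\psi(v)\ge\psi(u)\}$. We maintain the following invariant:

$(\ast)$ The set $A$ contains $u$. If a short path in $S$ leads from $v\in A$ to a higher cell $v'$, then $v'\in A$.

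This holds initially. If Step 2 changes the record, then $y\in A$, so the new record is in $A$. Raising the level that defines $A$ then preserves $(\ast)$.

After Step 2, every cell of $X\cap\Omega$ is lower than $u$, so $A\cap X=\emptyset$. In particular $u\notin X$, and Lemma 1 applies. By part (i), the record survives Step 3. If $v\in A$ survives and $v'$ is as in $(\ast)$, then both cells lie outside $X$, and $v'$ survives by part (ii). Thus $(\ast)$ is preserved, and every phase is well defined.

Phase $i$ begins at a cell of $J_{i-1}$. This gate is connected and lies in $S\cap W_i$ by Lemma 2, so it is contained in the set $X_i$ scanned in that phase.

Let $v$ be any cell that belongs to $\Omega$ after $n-1$ phases. It is ahead in each of those phases. By Lemma 1(iii), a shortest path from $J_{i-1}$ to $v$ meets $J_i$. Therefore

$$d_S(J_{i-1},v)\ge g_i+d_S(J_i,v),\qquad i<n.$$

Summing and using (5), we obtain

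$$\sum_{i=1}^n\ell_i\le b+6\,d_S(p_0,v). \tag{6}$$

Taking $v=u$ bounds the right side by $b+6|S|$. So there are finitely many phases, and the last one stops at a $b$-peak $t\in\Omega$. We may then take $v=t$ in (6).

Phase $i$ uses at most $2|W_i|$ moves to scan, $|W_i|$ moves to reach $y$, and $2(2b+1)^2\le18b\ell_i$ moves to inspect $y$. By (2), the total is at most $378\,b\ell_i$. Together with (6), this proves the bound. □

Theorem 1 and Proposition 2 immediately give the following.

**Corollary 1.** *Let $\phi$ satisfy (1) on a rectangle, with a single emitting cell $s^\star$. Suppose that $\phi$ is not constant on $\mathcal R(x)$ for any safe $x$. With exact measurements, one agent safely reaches $s^\star$ in at most $378(6L+1)$ moves, where $L=d_{\mathcal S^0}(p_0,s^\star)$.*

**Remark 2.** When there are several peaks, Theorem 1 does not say which one is reached. No linear bound is possible for the highest one. Indeed, raising a single cell of an open region hides a highest peak among order $L^2$ candidates.

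We now let the measurements carry independent centered Gaussian noise of variance at most $\sigma^2$. Fix an accuracy $\varepsilon>0$ and a confidence level $\delta\in(0,1)$.

**Assumption 1.** *We have $p_0\in\mathcal S^{2\varepsilon}$, and every set $S$ with $\mathcal S^{2\varepsilon}\subseteq S\subseteq\mathcal S^0$ is $b$-regular.*

**Assumption 2.** *There is a safe cell $s^\star$ such that every other safe cell $x$ is joined to a cell of value greater than $\phi(x)+2\varepsilon$ by a short path whose cells other than $x$ lie in $\mathcal S^{2\varepsilon}$.*

The regularity condition holds if $\mathcal S^0$ is $b$-regular and equals $\mathcal S^{2\varepsilon}$. It also holds if $\mathcal S^0$ has no hole and every cell of $\mathcal S^0\setminus\mathcal S^{2\varepsilon}$ has an unsafe neighbor. Assumption 2 makes $s^\star$ the global maximizer and makes $L=d_{\mathcal S^{2\varepsilon}}(p_0,s^\star)$ finite. It permits winding ridges and small false peaks.

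The team moves as one agent. At the $j$-th position of its route it measures for

$$m_j=\max\Big\{1,\Big\lceil\frac{2\sigma^2}{I\varepsilon^2}\log\frac{20j^2}{\delta}\Big\rceil\Big\}$$

time-steps. For each cell $x$ that is in range for the first time, it fixes $\psi(x)$ as the average of these measurements. It runs Algorithm 1 with $S=\{x:\psi(x)\ge c+\varepsilon\}$.

**Theorem 2.** *Let Assumptions 1–2 hold, and put $M=378b(6L+b)+1$. With probability at least $1-\delta$, the team is always safe and stops at $s^\star$ within*

$$Mm_M=O\Big((bL+b^2)\Big(1+\frac{\sigma^2}{I\varepsilon^2}\log\frac M\delta\Big)\Big)$$

*time-steps.*

**Proof.** At most five estimates are created at the $j$-th position. Given the past, each has error greater than $\varepsilon$ with probability at most $\delta/(10j^2)$, by the Gaussian tail bound. Since $\sum_j\delta/(2j^2)<\delta$, all estimates have error at most $\varepsilon$ with probability at least $1-\delta$.

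On this event, extend $\psi$ by $\phi$ to the cells never estimated. The run is then the run of Algorithm 1 on this fixed function, and $\mathcal S^{2\varepsilon}\subseteq S\subseteq\mathcal S^0$. So the team is safe, and $S$ is $b$-regular.

By Assumption 2, each cell of $S$ other than $s^\star$ is joined by a short path in $S$ to a cell with a larger value of $\psi$. Hence $s^\star$ is the only $b$-peak. Since $d_S(p_0,s^\star)\le L$, Theorem 1 shows that the route has at most $M$ positions. □

As in [8], the team's reward is the sum of $\phi$ over the distinct occupied cells. The regret $r_k$ is its shortfall at time $k$ from the best safe placement.

**Corollary 2.** *Let Assumptions 1–2 hold. Suppose that the $I$ highest cells form a connected subset of $\mathcal S^{2\varepsilon}$ and exceed all other cells by more than $2\varepsilon$. Put $M'=M+2I^2$. There is a policy which, with probability at least $1-\delta$, is always safe and satisfies*

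$$\sum_{k=0}^K r_k\le I\,\phi(s^\star)\,M'm_{M'}\qquad\text{for every }K.$$

**Proof.** After reaching $s^\star$, grow a set from $\{s^\star\}$. Repeatedly add its neighbor with the highest estimate and walk to that cell through the set, keeping the same measurement rule.

On the event used in Theorem 2, the connectedness and gap conditions ensure that $I-1$ additions produce exactly the $I$ highest cells. This takes at most $I^2$ moves. The agents then spread over these cells in at most $I$ moves. The regret is zero afterwards, and at most $I\phi(s^\star)$ per step before. □

### 4.3. A Moving Source in a Moving Safe Region

Dynamic sources are posed as an open direction in [8]. Let the field at time $k$ be $\phi_k$, so that the safe region $\mathcal S_k=\{\phi_k\ge c\}$ also changes. Write $\psi_k(x)$ for the team's reading of $x$ at time $k$, and set $\psi_k(x)=\phi_k(x)$ if $x$ is not measured. In this subsection, measurement errors are bounded but otherwise arbitrary.

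**Assumption 3.** *There are $\gamma,\eta>0$ and $\rho,\nu,r\ge0$ such that the following hold for every $k$.*

*(i) $|\phi_{k+1}-\phi_k|\le\rho$ and $|\psi_k-\phi_k|\le\rho$ on $\mathcal E$.*

*(ii) $\mathcal S_k$ has no hole. Each safe cell with $\phi_k<c+\gamma$ has a neighbor that is unsafe or is lower by at least $\eta$.*

*(iii) Each nonempty set $\{\phi_k\ge a\}$ with $a\ge c$ is connected. The source $s_k$ maximizes $\phi_k$, and each safe cell $x$ with $d_{\mathcal S_k}(x,s_k)>r$ has a neighbor that is higher by at least $\eta$.*

*(iv) $s_{k+1}\in\mathcal R(s_k)$, and the source changes cells at most $1+\nu k$ times by time $k$.*

**Theorem 3.** *Let Assumption 3 hold, and let $p_0$ be joined to $s_0$ by a path of length $L$ in $\{\phi_0\ge c+\gamma\}$. Suppose that*

$$\nu\le10^{-6},\qquad \rho\le10^{-6}\min\{\eta,\ \gamma/(L+1)\}. \tag{7}$$

*A team of 82 agents that knows $c,\gamma,\eta,\rho$ stops, at some time $k\le49000(L+1)$, at a cell $p$ with $d_{\mathcal S_k}(p,s_k)\le r$. All agents are safe up to that time.*

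The permitted source speed does not decrease with $L$. The bound involving $\gamma$ says that the initial path stays safe for a constant multiple of the time needed to walk it.

**Proof.** Put $C=3500$ and $H=14C(L+1)$. Then (7) implies

$$12\rho H\le\gamma,\qquad10C\rho\le\eta,\qquad12C\nu\le1. \tag{8}$$

*A growing working region.* Define

$$G_k=\{x\in\mathcal E:\psi_k(x)\ge c+\gamma/2-3\rho k\}.$$

By Assumption 3(i), $G_k\subseteq G_{k+1}$. The initial path lies in $G_0$. Also $s_k\in G_k$, because $\phi_k(s_k)\ge\phi_k(p_0)\ge c+\gamma-\rho k$.

For $k\le H$, (8) gives $G_k\subseteq\mathcal S_k$. The agents will enter only cells that they have observed in the working region, so they are safe through time $H$.

For $k\le H$, the set $G_k$ has no hole. Indeed, a safe cell outside $G_k$ has $\phi_k<c+\gamma$. Since $\eta>2\rho$, it has a neighbor that is unsafe or has a smaller value of $\psi_k$. Continuing in this way, we reach an unsafe cell without entering $G_k$. That cell lies in the unbounded component of the complement of $\mathcal S_k$.

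*One phase.* We use the frames of Section 3 with $b=1$, so that $W=\Gamma$ and $|\Gamma|\le40\ell$. The team begins a phase together at a cell $x\in\Gamma$. Call $x$ and the 25 intersection points of $\Gamma$ *posts*. They divide $\Gamma$ into at most 41 segments, each of length at most $\ell$. Assign one agent to each end of each segment.

Once a post has been visited in this phase, its agents go there by shortest paths through the cells visited in this phase. Each then advances along its segment whenever the next cell is in the current set $G_k$, until it reaches the far end.

The scan ends at the first time $\kappa$ at which no agent has a move to make. Each agent makes at most $41\ell$ moves, so the scan lasts at most $82\cdot41\ell=3362\ell$ steps.

The visited set $X$ is connected and lies in $G_\kappa\cap\Gamma$. At time $\kappa$, every edge of $\Gamma$ leaving $X$ has an agent waiting at its end in $X$. The other end is outside $G_\kappa$, since that agent would otherwise advance. Hence $X$ is exactly a component of $G_\kappa\cap\Gamma$.

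The team next gathers at the cell $y_0\in X$ whose last reading during the scan was highest. It then climbs for $\ell$ steps. At each step it moves to a neighbor whose current reading exceeds that of its own cell by at least $\eta-2\rho$. If there is no such neighbor, it stops. In that case no neighbor is truly higher by $\eta$, so Assumption 3(iii) places the team within distance $r$ of the source.

If the climb $y_0,\dots,y_\ell$ is completed, the team returns to the last cell $x'$ of the climb that lies in $X$. It applies (4) to the room of the following cell $u$ of the climb. We check below that $u$ exists and lies outside $\Gamma$. A phase lasts at most $(3362+40+2)\ell\le(C-1)\ell$ steps.

*The induction.* Write $\kappa_i$ and $X_i$ for the quantities of phase $i$. We prove that whenever phase $n$ begins, all earlier updates were valid and

$$\sum_{i=1}^n\ell_i\le14(L+1). \tag{9}$$

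This holds for $n=1$. Suppose that it holds for $n$. Then phase $n$ ends by time $H$. Assume that the team does not stop in it.

Fix $i\le n$, and put $f_i=\phi_{\kappa_i}$, $a_i=\max_{X_i}f_i$ and $\Delta_i=C\rho\ell_i$. During phase $i$, every reading and every true value differs from $f_i$ by at most $\Delta_i$. Thus $f_i(y_0)\ge a_i-2\Delta_i$. Each climbing step raises the true value at the team's position by at least $\eta-5\rho\ge\eta/2$. It follows that

$$f_i(y_j)\ge a_i-4\Delta_i+j\eta/2,\qquad0\le j\le\ell_i. \tag{10}$$

By (8), $f_i(y_{\ell_i})>a_i$. So the climb ends outside $X_i$, and $u$ exists.

We have $a_1\ge c+\gamma-\rho\kappa_1$. Each later phase starts on the preceding climb, so (10) gives $a_{i+1}\ge a_i-4\Delta_i-\rho(\kappa_{i+1}-\kappa_i)$ for $i<n$. Consequently,

$$a_i-4\Delta_i\ge c+\gamma-\rho\kappa_i-4\sum_{j\le i}\Delta_j\ge c+\gamma-5\rho H.$$

By (8), every cell with $f_i\ge a_i-4\Delta_i$ therefore belongs to $G_{\kappa_i}$. This includes the whole climb and the set $\{f_i\ge f_i(y_{\ell_i})\}$. The latter set is connected, contains $s_{\kappa_i}$, and avoids $X_i$. Thus $u$ is joined to $s_{\kappa_i}$ in $G_{\kappa_i}\setminus X_i$.

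Apply Lemma 1 with $S=G_{\kappa_i}$ and $P=(x',u)$. It shows that $u\notin\Gamma$ and gives a gate $J_i$ containing $x'$. By parts (i) and (ii), the cell $s_{\kappa_i}$ is ahead. Also $J_{i-1}\subseteq X_i$, by Lemma 2 and the growth of $G_k$.

Set $\kappa_0=0$ and $D_i=d_{G_{\kappa_i}}(J_i,s_{\kappa_i})$, so that $D_0\le L$. Let $\mu_i$ be the number of moves of the source between times $\kappa_{i-1}$ and $\kappa_i$. Its trajectory up to time $\kappa_i$ lies in $G_{\kappa_i}$. Lemma 1(iii) now gives

$$g_i+D_i\le d_{G_{\kappa_i}}(J_{i-1},s_{\kappa_i})\le D_{i-1}+\mu_i.$$

Hence $\sum_{i\le n}g_i\le L+1+\nu H$. By (5) and (8),

$$\sum_{i=1}^{n+1}\ell_i\le1+6(L+1+\nu H)\le14(L+1).$$

This completes the induction. Since every $\ell_i\ge1$, inequality (9) forces the team to stop, and it does so by time $H=49000(L+1)$. □

**Remark 3.** The team is used only to observe all blocked ends of $X$ at the same instant. With one agent, a passage could open at one end while the agent inspects another.

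## 5. A Matching Lower Bound

We now show that the factor $b$ is necessary. Hiding a door in one of many corridors is a familiar device in online navigation [11, 12]. We combine it with a single-peak field that reveals nothing about the doors.

**Theorem 4.** *Let $b\ge8$ and $L\ge2b$. Consider any randomized policy for $I$ agents with exact measurements, even one that may jump to any previously measured cell. There is a field such that:*

*(i) $\mathcal S^0$ is $b$-regular;*

*(ii) every safe cell except the source $s^\star$ has a neighbor higher by at least 1;*

*(iii) $d_{\mathcal S^0}(p_0,s^\star)\le L$;*

*(iv) the policy reaches $s^\star$ safely within $bL/(1024I)$ steps with probability at most $1/4$.*

**Proof.** Put $m=\lfloor b/4\rfloor\ge2$ and $n=\lfloor L/(8m)\rfloor\ge1$. A *block* has entry $(0,0)$, exit $(4m,0)$ and the following safe cells $(x,y)$, with $0\le x\le4m$:

- a winding *corridor*, made of the cells with $x$ odd and $-m\le y\le0$, the cells $(x,-m)$ with $x\equiv2\pmod4$, and the cells $(x,0)$ with $x\equiv0\pmod4$;
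- a left and a right *stem*, made of the cells $(1,y)$ and $(4m-1,y)$ with $1\le y\le2m$;
- $m$ *teeth*, where tooth $a\in\{1,\dots,m\}$ consists of the cells $(x,2a)$ with $2\le x\le4m-3$, and its *tip* is $(4m-3,2a)$;
- one *door* $(4m-2,2a)$, with $a$ uniformly random.

Place $n$ independent blocks in a row, identifying each exit with the next entry. Let $p_0$ be the first entry and $s^\star$ the last exit.

Without the doors, the safe cells form a tree $T$. Set $\phi(v)=c+1+|T|-d_T(v,s^\star)$ on $T$. Give each door the value of its tip minus 1, and give all other cells of the bounding rectangle the value 0. This proves (ii). Moving a door changes the field only at its old and new positions.

Each block can be crossed through its door in at most $8m$ moves, which proves (iii). A hole meets neither a column containing an entry or exit, nor a row outside $[-m,2m]$. Its diameter is therefore at most $\max\{4m-2,3m\}\le b-2$, which proves (i).

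For (iv), end the run at the first unsafe step. Until then the visited cells form a connected set. Call a block *cheap* if its exit is reached after fewer than $m^2/4$ of its cells, excluding the entry and exit, have been visited.

Fix the policy's random choices and the doors of all blocks but one. Run the policy with no door in that block, and list the block's tips in order of first visit, breaking ties by index. This list does not depend on the position of the door.

Suppose that the block is cheap in the actual run. Its corridor has more than $2m^2$ cells, so the visited cells connect the entry to the exit through the door. The door's tip is visited before the door and before the right stem. Up to that first visit, the agents' positions therefore agree with those in the run without the door.

At that moment, each visited tip has its whole tooth visited, and a tooth has $4m-4\ge2m$ cells. So fewer than $m/8$ tips have been visited, and the door's tip is among the first $\lfloor m/8\rfloor$ of the list. Each block is thus cheap with probability at most $1/8$.

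By Markov's inequality, at least half of the blocks are cheap with probability at most $1/4$. Otherwise, reaching $s^\star$ safely requires visiting more than

$$\frac n2\cdot\frac{m^2}4\ge\frac{mL}{128}\ge\frac{bL}{1024}$$

new cells. At most $I$ new cells are visited per step. Hence (iv) holds on average over the doors, and so it holds for some fixed choice of them. □

**Remark 4.** Fix $I$, and consider exact measurements, $b$-regular safe regions, and fields with a unique safe local maximum at distance at most $L$. The optimal worst-case time to reach it safely with probability at least $1/2$ is

$$\Theta\big(L\min\{b,L\}\big).$$

The upper bound is Theorem 1 when $b\le L$, and the exhaustive search of Remark 1 otherwise. The lower bound is Theorem 4 with $\min\{b,\lfloor L/2\rfloor\}$ in place of $b$. If that number is below 8, the trivial bound $L$ suffices. The construction with $n=1$ shows that a single large hole already forces quadratic time.

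## 6. Conclusion

For single-peak planar fields with exact measurements and a fixed team, the worst-case cost of lacking a map is set, up to constants, by the size of the holes in the safe region. It is a constant factor when the holes are bounded, whatever the shape of the field and of the outer boundary. The same gate argument handles Gaussian noise and slowly moving sources under the conditions of Section 4.

The constants are large, and no attempt was made to optimize them. We have not shown that the noise factor in Theorem 2 is optimal, or that a team can achieve the $1/I$ dependence in Theorem 4. It also remains open whether one agent suffices in Theorem 3, and whether that theorem extends to moving holes.
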